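\documentclass[a4paper,12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsthm,amsmath,amssymb,bbm,geometry,hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\1}{\mathbbm{1}}
\newcommand{\Ca}{\mathrm{Cap}}
\newcommand{\En}{\mathcal E}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{assu}{Assumption}

\title{Singular value gap, deviation bounds and hitting times: energy, capacity and the constant $2/\pi$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a Markov process whose generator has a singular value gap $\gamma$ in $L^2(\mu)$, a condition implied by $L^2$ hypocoercivity. We prove a Bernstein inequality governed by two resolvent quantities, which can be finite for unbounded observables. The hitting time of a set $U$, possibly of measure zero, has exponential moments of every order below a quarter of its capacity. If the capacity is at most a small universal multiple of $\gamma$, this is the right order, and the tail is exponential up to a small relative error, uniformly in time. The best constant $c$ such that all orders below $c\gamma\mu(U)$ are integrable tends to $2/\pi$ as $\mu(U)\to0$, whereas it is $1$ for reversible processes. Finally, every set of positive measure admits a Lyapunov function in the $L^2$ domain of the generator, without any hypoellipticity.
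\end{abstract}

\section{Introduction}

This note asks how much an $L^2$ estimate on the generator of a non-reversible Markov process says about its trajectories. Building on \cite{Wu,CG,CGZ}, Monmarch\'e \cite{M} drew two consequences from the modified norm of Dolbeault, Mouhot and Schmeiser \cite{DMS}, with dissipation rate $\rho$. The first is a Bernstein inequality for bounded observables, also obtained by Birrell and Rey-Bellet \cite{BR}. The second is the integrability of $e^{\theta T_U}$ for $\theta<\rho\mu(U)/31$, where $T_U$ is the hitting time of a set $U$ and $\mu$ is the invariant law. He deduced a Lyapunov function for diffusions with bounded coefficients, under a uniform H\"ormander condition and a bound on the transition density, and suggested that weaker conditions should suffice. Huang and Li \cite{HL} and then Zhu \cite{Z} have since proved Bernstein inequalities assuming only a singular value gap $\gamma$ in the sense of Chatterjee \cite{C}. For small sets, Zhu's inequality gives a hitting exponent close to $\gamma\mu(U)/80$. However, the measure of a set may greatly underestimate the rate at which it is hit, and these bounds say nothing about null sets.

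We improve both results of \cite{M}, assuming only a singular value gap. In the deviation bound, the variance and the supremum of the observable are replaced by smaller resolvent quantities, at the price of worse numerical constants (Theorem~\ref{T:dev}). Our main results concern hitting times. The exponent is always at least a quarter of the capacity of the set (Theorem~\ref{T:hit}). For sets of small capacity it is also at most four times the capacity, and we determine the whole tail of $T_U$ with a relative error of optimal order (Theorem~\ref{T:exp}). In terms of $\gamma$ and $\mu(U)$ alone, the best exponent is equivalent to $\frac2\pi\gamma\mu(U)$ as $\mu(U)\to0$ (Theorem~\ref{T:sharp}). So the exponent $\gamma\mu(U)$, which holds for reversible processes and under a Poincar\'e inequality \cite{AB,K}, fails under a singular value gap. Lastly, Theorem~\ref{T:lyap} gives a Lyapunov function with explicit constants and no regularity assumption. It belongs to the domain of the generator, but we do not claim that it is smooth.

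Theorem~\ref{T:exp} is a non-reversible version of a theorem of Aldous and Brown \cite{AB}. Earlier exponential approximations without reversibility use other hypotheses, such as uniform mixing \cite{A} or Lasota--Yorke inequalities \cite{Ke}. As in \cite{Ke}, we treat killing as a spectral perturbation. Hermon \cite{H} relates hitting times of large sets to relaxation times, also for non-reversible chains. For irreducible aperiodic chains, the qualitative passage from an $L^2$ gap to geometric ergodicity is in \cite{KM}. Zhu \cite{Z} also treats unbounded observables, when multiplication by them is a bounded form on an auxiliary space. Theorem~\ref{T:dev} asks only for finite energy of the negative part, and its proof borrows Zhu's way of passing from a Laplace transform in time to a fixed time. As far as we know, the five theorems below are new.

\section{Results and proofs}

Let $(X_t)_{t\geqslant0}$ be a conservative Markov process with right-continuous paths in a Polish space, and let $\mu$ be an invariant probability measure. Write $(P_t)$ for its semigroup on $L^2(\mu)$, $L$ for the generator, $R_\alpha=(\alpha-L)^{-1}$ for the resolvent, and $\Pi f=\mu f$. The notation $\|\cdot\|$ stands for the norm of $L^2(\mu)$ and for the operator norm. An operator is called positive if it preserves nonnegative functions, and $A\leqslant B$ means that $B-A$ is positive. Note that $0\leqslant A\leqslant B$ implies $\|A\|\leqslant\|B\|$. Initial laws $\nu$ are always assumed to have a density in $L^2(\mu)$.

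\begin{assu}\label{A}
There is $\gamma>0$ such that $\gamma\|f-\mu f\|\leqslant\|Lf\|$ for all $f\in D(L)$.
\end{assu}

The hypothesis of \cite{M} provides a symmetric operator $S$ with $\|Sf\|\leqslant\frac12\|f-\mu f\|$ and $\langle f,Lf+SLf\rangle\leqslant-\rho\|f-\mu f\|^2$. Since $\mu(Lf)=0$, it gives
\[\rho\|f-\mu f\|^2\leqslant-\langle f-\mu f+Sf,Lf\rangle\leqslant\tfrac32\|f-\mu f\|\,\|Lf\|\,,\]
so Assumption~\ref{A} holds with $\gamma=2\rho/3$. The converse fails, as the uniform rotation of a circle shows. Direct methods for estimating $\gamma$ are developed in \cite{EL}.

In the two lemmas below and in all proofs using Assumption~\ref{A}, we rescale time so that $\gamma=1$, and write $R=R_1$. The first lemma shows in particular that the Markov operator $R$ satisfies an ordinary Poincar\'e inequality.

\begin{lem}\label{L:res}
Under Assumption~\ref{A} with $\gamma=1$, for $f\in L^2(\mu)$ and $0<\alpha\leqslant1$,
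\begin{align}
\langle f,Rf\rangle&\leqslant\tfrac12\|f\|^2+\tfrac12(\mu f)^2\,,\label{poinc}\\
\|R_\alpha-\alpha^{-1}\Pi\|&\leqslant(1+\alpha^2)^{-1/2}\,,\label{norm}\\
\langle f,R_\alpha f\rangle&\leqslant\alpha^{-1}(\mu f)^2+3\langle f,Rf\rangle\,.\label{energy}
\end{align}
\end{lem}

\begin{proof}
The resolvent preserves the constants and their orthogonal complement, so we may take $\mu f=0$. With $g=R_\alpha f$,
\[\|f\|^2=\alpha^2\|g\|^2-2\alpha\langle g,Lg\rangle+\|Lg\|^2\geqslant(1+\alpha^2)\|g\|^2\,,\]
which is \eqref{norm}. For $\alpha=1$ we have $\|f\|^2-2\langle f,g\rangle=\|Lg\|^2-\|g\|^2\geqslant0$, which is \eqref{poinc}. Since $L$ and $L^*$ are dissipative, $\|Rf\|^2$ and $\|R^*f\|^2$ are both at most $\langle f,Rf\rangle$. Hence \eqref{energy} follows from \eqref{norm} and the identity $R_\alpha=R+(1-\alpha)R^2+(1-\alpha)^2RR_\alpha R$.
\end{proof}

For a Borel set $U$, let $T_U=\inf\{t\geqslant0:X_t\in U\}$, which is measurable after the usual completion. Let $M_t$ be one of the multiplicative functionals
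\[M_t=\1_{\{T_U\geqslant t\}}\qquad\text{or}\qquad M_t=e^{-\lambda\int_0^tV(X_s)\dd s}\quad(\lambda\geqslant0,\ V\geqslant0)\,.\]
The operators $Q_tf(x)=\E_x[M_tf(X_t)]$ form a semigroup, with $0\leqslant Q_t\leqslant P_t$. Set $G=\int_0^\infty e^{-t}Q_t\,\dd t$, so that $0\leqslant G\leqslant R$. As identities between positive kernels, for $n\geqslant1$ and $\theta>-1$,
\begin{equation}\label{series}
G^n=\int_0^\infty\frac{t^{n-1}e^{-t}}{(n-1)!}\,Q_t\,\dd t\,,\qquad\int_0^\infty e^{\theta t}Q_t\,\dd t=\sum_{n\geqslant1}(1+\theta)^{n-1}G^n\,.
\end{equation}

\begin{lem}\label{L:kill}
Under Assumption~\ref{A} with $\gamma=1$, let $\zeta$ be a standard exponential variable independent of $X$. Set $k=1-M_\zeta$ and $\eta=\E_\mu[k/(1+3k)]$. Then
\begin{equation}\label{numrad}
(1+\eta)\langle f,Gf\rangle\leqslant\|f\|^2\qquad\text{for all nonnegative }f\in L^2(\mu)\,.
\end{equation}
Moreover, the spectral radius of $G$ is at most $(1+\eta)^{-1}$, and $\E_\mu M_t\leqslant(1+\eta)^{-\lfloor t\rfloor}$. If $M_t=\1_{\{T_U\geqslant t\}}$, all this also holds with $\eta=\mu(U)/(2-\mu(U))$.
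\end{lem}

\begin{proof}
Work under $\Pb_\mu$ and let $Y=\frac12(f(X_0)+f(X_\zeta))$. Then
\[\langle f,Gf\rangle=\E[f(X_0)f(X_\zeta)(1-k)]\leqslant\E[Y^2(1-k)]\,.\]
Since $2\E Y^2=\|f\|^2+\langle f,Rf\rangle$, \eqref{poinc} gives $3\|f\|^2\geqslant4\E Y^2-(\E Y)^2$. As $\E[(1+3k)^{-1}]=1-3\eta$, the Cauchy--Schwarz inequality gives $(\E Y)^2\leqslant(1-3\eta)\E[Y^2(1+3k)]$. Therefore
\[\|f\|^2\geqslant\E[Y^2(1-k)]+\eta\,\E[Y^2(1+3k)]\geqslant(1+\eta)\,\E[Y^2(1-k)]\,,\]
which proves \eqref{numrad}. For $M_t=\1_{\{T_U\geqslant t\}}$ we also have $G\leqslant\1_{U^c}R\1_{U^c}$. Applying \eqref{poinc} to $f\1_{U^c}$ gives $\langle f,Gf\rangle\leqslant(1-\mu(U)/2)\|f\|^2$, which is \eqref{numrad} for the second value of $\eta$.

For complex $f$, positivity gives $|\langle f,Gf\rangle|\leqslant\langle|f|,G|f|\rangle$. So the numerical radius of $G$ on the complex space $L^2(\mu)$ is at most $(1+\eta)^{-1}$. The numerical radius $w$ dominates the spectral radius and satisfies Berger's inequality $w(G^n)\leqslant w(G)^n$, see \cite{P}. Thus $\langle1,G^n1\rangle\leqslant(1+\eta)^{-n}$.

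Finally, let $F(t)=\E M_t$, and write $M_I$ for the functional computed over a time interval $I$. By stationarity,
\[F(t)-2F(t+s)+F(t+2s)=\E\big[(1-M_{[0,s]})\,M_{[s,s+t]}\,(1-M_{[s+t,2s+t]})\big]\geqslant0\,.\]
Being also nonincreasing, $F$ is convex. For $n=\lfloor t\rfloor$, Jensen's inequality and \eqref{series} give $F(t)\leqslant F(n)\leqslant\langle1,G^n1\rangle$.
\end{proof}

For $V=V_+-V_-\in L^1(\mu)$, define the following quantities in $[0,\infty]$:
\[\En(V)=\langle V_+,R_\gamma V_+\rangle+\langle V_-,R_\gamma V_-\rangle\,,\qquad b(V)=\big\|V_+^{1/2}R_\gamma V_+^{1/2}\big\|\,.\]
The second is an operator norm, the function $V_+^{1/2}$ acting by multiplication.

\begin{thm}\label{T:dev}
Under Assumption~\ref{A}, let $V\in L^1(\mu)$ be nonzero, with $\En(V)$ and $b(V)$ finite. Then for all $t,r>0$,
\[\Pb_\nu\left(\frac1t\int_0^tV(X_s)\dd s-\mu V\geqslant r\right)\leqslant\sqrt2\left\|\frac{\dd\nu}{\dd\mu}\right\|\exp\left(-\frac{tr^2}{512\,\En(V)+96\,b(V)\,r}\right).\]
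\end{thm}

Since $\En(V)\leqslant\|V\|^2/\gamma$ and $b(V)\leqslant\|V_+\|_\infty/\gamma$, this contains \cite[Theorem~1]{M} and \cite[Corollary~3.2]{Z}, up to numerical constants.

\begin{proof}
Work under $\Pb_\mu$. Let $A_t=\int_0^tV(X_s)\dd s$, $a=\mu V$ and $Z_t=A_t-at$, and write $\En,b$ for $\En(V),b(V)$. Assume first that $V$ is nonnegative and bounded. Set $\phi=V^{1/2}$ and let $K_\alpha$ be the operator $\phi R_\alpha\phi$. Then $a^2\leqslant\En=\langle\phi,K_1\phi\rangle\leqslant ab$.

\emph{Lower tail.} Apply Lemma~\ref{L:kill} to $M_t=e^{-\lambda A_t}$. For $x\geqslant0$ and $k=1-e^{-x}$ we have $k\geqslant x/(1+x)$, hence $k/(1+3k)\geqslant x/(1+4x)\geqslant x-4x^2$. Since $\E A_\zeta=a$ and $\E A_\zeta^2=2\En$,
\[\lambda a-8\lambda^2\En\leqslant\eta\leqslant\min(\lambda a,1/4)\,.\]
Using $\log(1+\eta)\geqslant\eta-\eta^2/2$, we obtain
\begin{equation}\label{lower}
\E e^{-\lambda Z_t}\leqslant\tfrac54\,e^{9\lambda^2\En t}\qquad\text{for all }\lambda\geqslant0\,.
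\end{equation}

\emph{Upper tail.} Let $0<\lambda\leqslant1/(6b)$ and $\alpha=\lambda a+16\lambda^2\En$, so that $\alpha\leqslant\frac16+\frac{16}{36}<1$. Expanding the exponential and using the Markov property,
\[\alpha\int_0^\infty e^{-\alpha t}\,\E e^{\lambda A_t}\,\dd t=1+\frac\lambda\alpha\sum_{j\geqslant0}\lambda^j\langle\phi,K_\alpha^j\phi\rangle\,.\]
Let $u$ be a partial sum of $\sum_j\lambda^jK_\alpha^j\phi$, and $x=\langle\phi,u\rangle$. Let $H$ be the symmetric part of $K_1$, whose spectrum lies in $[0,b]$. From $0\leqslant u\leqslant\phi+\lambda K_\alpha u$ and \eqref{energy},
\[\langle u,(1-3\lambda H)u\rangle\leqslant x+\lambda x^2/\alpha\,.\]
By the Cauchy--Schwarz inequality, $x^2\leqslant q\langle u,(1-3\lambda H)u\rangle$, where
\[q=\langle\phi,(1-3\lambda H)^{-1}\phi\rangle\leqslant\langle\phi,(1+6\lambda H)\phi\rangle=a+6\lambda\En\,.\]
Thus $x\leqslant q(1+\lambda x/\alpha)$, that is, $1+\lambda x/\alpha\leqslant\alpha/(\alpha-\lambda q)$. This holds for every partial sum, so
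\begin{equation}\label{laplace}
\int_0^\infty e^{-16\lambda^2\En t}\,\E e^{\lambda Z_t}\,\dd t\leqslant\frac1{10\lambda^2\En}\,.
\end{equation}
We now argue as in \cite[Lemma~2.1]{Z}. Stationarity, the Cauchy--Schwarz inequality and \eqref{lower} give
\[\big(\E e^{\lambda Z_t/2}\big)^2\leqslant\E e^{\lambda Z_{t+s}}\;\E e^{-\lambda Z_s}\leqslant\tfrac54\,e^{9\lambda^2\En s}\,\E e^{\lambda Z_{t+s}}\,.\]
Multiply by $e^{-25\lambda^2\En s}$ and integrate over $s\geqslant0$. By \eqref{laplace}, $(\E e^{\lambda Z_t/2})^2\leqslant\frac{25}8e^{16\lambda^2\En t}$. Hence
\begin{equation}\label{upper}
\E e^{\lambda Z_t}\leqslant2e^{32\lambda^2\En t}\qquad\text{for }0\leqslant\lambda\leqslant1/(12b)\,.
\end{equation}

On nonnegative functions, $\En$ and $b$ are nondecreasing. So \eqref{lower} and \eqref{upper} extend to unbounded $V\geqslant0$ by truncation and Fatou's lemma. For general $V$, apply \eqref{upper} to $V_+$ and \eqref{lower} to $V_-$. The Cauchy--Schwarz inequality gives $\E e^{\lambda Z_t}\leqslant2e^{64\lambda^2\En t}$ for $0\leqslant\lambda\leqslant1/(24b)$. With $\lambda=r/(128\En+24br)$ we get $\Pb_\mu(Z_t\geqslant rt)\leqslant2e^{-\lambda rt/2}$. It remains to use $\Pb_\nu(\cdot)\leqslant\|\dd\nu/\dd\mu\|\,\Pb_\mu(\cdot)^{1/2}$.
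\end{proof}

We turn to hitting times. Define the capacities of $U$ and its hitting exponent by
\[\Ca_\alpha(U)=\alpha\,\E_\mu e^{-\alpha T_U}\,,\qquad\Ca(U)=\Ca_\gamma(U)\,,\qquad\theta_U=\sup\{\theta:\E_\mu e^{\theta T_U}<\infty\}\,.\]
We always have $\Ca(U)\geqslant\gamma\mu(U)$, and $\Ca(U)>0$ as soon as the stationary process hits $U$ with positive probability.

\begin{thm}\label{T:hit}
Under Assumption~\ref{A}, let $U$ be a Borel set with $\Ca(U)>0$, and let
\[\theta_0=\max\left(\frac{\Ca(U)}4\,,\ \frac{\gamma\mu(U)}{2-\mu(U)}\right).\]
Then for all $0<\theta<\theta_0$,
\[\E_\nu e^{\theta T_U}\leqslant1+\left\|\frac{\dd\nu}{\dd\mu}\right\|\frac\theta{\theta_0-\theta}\,.\]
\end{thm}

Under the hypothesis of \cite{M} we have $\theta_0\geqslant\rho\mu(U)/3$, so this improves \cite[Theorem~2]{M}, constants included.

\begin{proof}
For $M_t=\1_{\{T_U\geqslant t\}}$, the first value of $\eta$ in Lemma~\ref{L:kill} is $\Ca(U)/4$. The lemma therefore holds with $\eta=\theta_0\leqslant1$. Let $u=\int_0^\infty e^{\theta t}Q_t1\,\dd t$, so that $\E_xe^{\theta T_U}=1+\theta u(x)$. By \eqref{series} and the bound on the spectral radius, $u\in L^2(\mu)$ and $u=Gf$ with $f=1+(1+\theta)u$. Inequality \eqref{numrad} reads
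\[\big\langle1+(1+\theta)u\,,\,(\theta_0-\theta)u-1\big\rangle\leqslant0\,.\]
After expansion, the coefficient of $\mu u$ is $\theta_0-1-2\theta\leqslant0$. We may thus replace $\mu u$ by the larger number $\|u\|$, which gives
\[\big(1+(1+\theta)\|u\|\big)\big((\theta_0-\theta)\|u\|-1\big)\leqslant0\,.\]
So $\|u\|\leqslant1/(\theta_0-\theta)$, and the Cauchy--Schwarz inequality concludes.
\end{proof}

For rarely visited sets, the capacity gives the true order of the exponent, and the whole tail can be described.

\begin{thm}\label{T:exp}
There are universal constants $\delta_0,C>0$ with the following property. Under Assumption~\ref{A}, let $U$ be a Borel set with $0<\delta:=\Ca(U)/\gamma\leqslant\delta_0$. Then
\[\tfrac14\Ca(U)\leqslant\theta_U\leqslant4\,\Ca(U)\,,\]
and for all $t\geqslant0$,
\[\left|e^{\theta_Ut}\,\Pb_\nu(T_U\geqslant t)-1\right|\leqslant C\left(\delta+\sqrt\delta\left\|\frac{\dd\nu}{\dd\mu}-1\right\|\right).\]
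\end{thm}

Letting $\theta\to0$ in Theorem~\ref{T:hit} gives $\delta\leqslant4/(\gamma\E_\mu T_U)$. So the theorem applies whenever $\gamma\E_\mu T_U$ is finite and large, and for $\nu=\mu$ the error is $O(1/(\gamma\E_\mu T_U))$, as in the reversible case \cite{AB}. Some smallness is needed, since $\theta_U=\infty$ for the rotation of a circle.

The difficulty is that $R-G$ need not be small in norm. We show that a fixed power of $G$ is nevertheless close to $\Pi$.

\begin{proof}
Take $M_t=\1_{\{T_U\geqslant t\}}$. Fix $n=24$ and $\varepsilon=2^{-n/2}$, and assume $\delta\leqslant\varepsilon^3/n$.

\emph{Step 1: $B:=G^n$ is close to $\Pi$.} Let $D=R^n-G^n$, $p=D1$ and $p^*=D^*1$. We have $0\leqslant D\leqslant R^n$, so $p$ and $p^*$ take values in $[0,1]$. Since $D=\sum_{j<n}G^j(R-G)R^{n-1-j}$ and $\mu((R-G)1)=\delta$,
\[\mu p=\mu p^*\leqslant n\delta\,,\qquad\|p\|,\|p^*\|\leqslant\sqrt{n\delta}\,.\]
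The sets $I=\{p>\varepsilon^2\}$ and $I_*=\{p^*>\varepsilon^2\}$ therefore have measure at most $\varepsilon$. The pointwise inequality $(Df)^2\leqslant p\,D(f^2)$ gives $\|\1_{I^c}D\|\leqslant\varepsilon$ and $\|D\1_{I_*^c}\|\leqslant\varepsilon$. By \eqref{norm}, $\|R^n-\Pi\|\leqslant\varepsilon$, so
\[\|\1_ID\1_{I_*}\|\leqslant\|\1_IR^n\1_{I_*}\|\leqslant\sqrt{\mu(I)\mu(I_*)}+\varepsilon\leqslant2\varepsilon\,.\]
Hence $\|D\|\leqslant4\varepsilon$ and $\|B-\Pi\|\leqslant5\varepsilon$.

\emph{Step 2: the principal eigenfunctions.} On the circle $|z-1|=1/2$ we have $\|(z-\Pi)^{-1}\|\leqslant2$. By a Neumann series, the Riesz projection $\widetilde\Pi$ of $B$ for this circle satisfies $\|\widetilde\Pi-\Pi\|\leqslant12\varepsilon$. It thus has rank one. The corresponding eigenvalue $\lambda$ is real, with $|\lambda-1|\leqslant5\varepsilon$, and
\[\|B(1-\widetilde\Pi)\|=\|(B-\Pi)(1-\widetilde\Pi)+\Pi(\Pi-\widetilde\Pi)\|\leqslant20\varepsilon\,.\]
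In particular $\widetilde\Pi=\lim_j\lambda^{-j}B^j$ is positive. Let $h$ and $h^*$ be the multiples of $\widetilde\Pi1$ and $\widetilde\Pi^*1$ with mean one.

Each $Q_t$ commutes with $B$, hence with $\widetilde\Pi$, so $Q_t\widetilde\Pi=\widetilde\Pi Q_t=\chi(t)\widetilde\Pi$ for a scalar $\chi(t)$. The function $\chi$ is multiplicative with values in $[0,1]$. It is not identically zero on $(0,\infty)$, because $\lambda\neq0$. Thus $\chi(t)=e^{-\theta t}$ for some $\theta\geqslant0$, and $\lambda=(1+\theta)^{-n}$.

Apply $1-\Pi$ to $\lambda h=Bh$ and use $B1=1-p$:
\[\lambda(h-1)=(1-\Pi)(B-\Pi)(h-1)-(1-\Pi)p\,.\]
This and the same computation for $B^*$ give
\begin{equation}\label{eigen}
\|h-1\|,\ \|h^*-1\|\leqslant2\sqrt{n\delta}\,.
\end{equation}
Taking means instead, $\lambda=1-\langle p^*,h\rangle\geqslant1-3n\delta$. So $(1+\theta)^n\leqslant1+4n\delta$, which gives $\theta\leqslant4\delta$ and $e^{n\theta}\leqslant2$.

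\emph{Step 3: decay of time averages.} By \eqref{series} and $n!\leqslant3\sqrt n\,(n/e)^n$,
\[G^{n+1}Q_t\geqslant\int_0^\infty\frac{(n+s)^ne^{-n-s}}{n!}\,Q_{t+n+s}\,\dd s\geqslant\frac1{3\sqrt n}\,GQ_{t+n}\,.\]
On the other hand, $G^{n+1}Q_t=(1+\theta)^{-n-1}e^{-\theta t}\widetilde\Pi+B(1-\widetilde\Pi)GQ_t$. Therefore $N(t)=e^{\theta t}\|GQ_t\|$ satisfies
\[N(t+n)\leqslant6\sqrt n\,\big(2+20\varepsilon N(t)\big)\leqslant12\sqrt n+\tfrac12N(t)\,.\]
As $N\leqslant2$ on $[0,n]$, it follows that $N\leqslant24\sqrt n$ everywhere. The operator $\bar Q_t=\int_t^{t+1}Q_s\,\dd s$ satisfies $0\leqslant\bar Q_t\leqslant e\,GQ_t$, so $\|\bar Q_t\|\leqslant24e\sqrt n\,e^{-\theta t}$.

\emph{Step 4: conclusion.} Let $\varphi=\dd\nu/\dd\mu$. Write $\varphi=h^*+(\varphi-h^*)$ and $1=h+(1-h)$. Since $\varphi-h^*$ has mean zero,
\[\langle\varphi,\bar Q_t1\rangle=\big(1+\langle\varphi-h^*,h-1\rangle\big)\int_t^{t+1}e^{-\theta s}\dd s+\langle\varphi-h^*,\bar Q_t(1-h)\rangle\,.\]
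By \eqref{eigen}, Step~3 and $\theta\leqslant4\delta$, this equals $e^{-\theta t}\big(1+O(\delta+\sqrt\delta\|\varphi-1\|)\big)$, with a universal constant. By monotonicity, $\Pb_\nu(T_U\geqslant t)$ is at least $\langle\varphi,\bar Q_t1\rangle$. It is at most $\langle\varphi,\bar Q_{t-1}1\rangle$ if $t\geqslant1$, and at most $1$ otherwise. This proves the tail estimate with $\theta$ in place of $\theta_U$. Taking $\nu=\mu$ and $\delta_0$ small enough shows that $\theta=\theta_U$. The lower bound on $\theta_U$ is Theorem~\ref{T:hit}.
\end{proof}

We now look for the best bound in terms of the measure. For $m\in(0,1)$, let $c(m)$ be the infimum of $\theta_U/(\gamma m)$ over all processes and constants $\gamma$ satisfying Assumption~\ref{A}, and all Borel sets $U$ with $\mu(U)=m$.

\begin{thm}\label{T:sharp}
For all $m\in(0,1)$,
\[\max\left(\frac1{2-m}\,,\ \frac2\pi\big(1-3\sqrt m\big)\right)\leqslant c(m)\leqslant\min\left(1\,,\ \frac2{\pi(1-m)}\right).\]
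In particular, $c(m)\to2/\pi$ as $m\to0$, and $c(m)\to1$ as $m\to1$.
\end{thm}

We do not determine $c(m)$ between these two limits. The constant $2/\pi$ comes from the next inequality, which does not use Assumption~\ref{A}. The second moment method, as in \cite{BPP}, gives it with the constant $1/2$. Our proof adapts the Pr\"ufer angle of Sturm--Liouville theory to a Markov kernel and its adjoint.

\begin{prop}\label{P:cap}
For every $\alpha>0$ and every Borel set $U$ with $\mu(U)>0$,
\[\Ca_\alpha(U)\geqslant\frac2\pi\,\frac{\mu(U)}{\|K\|}\,,\]
where $K$ is the operator $f\mapsto\1_UR_\alpha(\1_Uf)$.
\end{prop}

\begin{proof}
For $\kappa>0$, let $\widetilde R=(\alpha+\kappa\1_U-L)^{-1}$. This is a positive kernel by the Feynman--Kac formula. Both $\widetilde R$ and $\widetilde R^*$ map the function $\alpha+\kappa\1_U$ to $1$. Consider the operator $J=\kappa\1_U\widetilde R\1_U$ on $L^2(U,\mu)$. On $U$ we have
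\[k:=1-J1=\alpha\widetilde R1\geqslant0\,,\qquad k^*:=1-J^*1=\alpha\widetilde R^*1\geqslant0\,.\]
No killing occurs before $T_U$, so $\alpha\mu(\widetilde R1)\geqslant1-\E_\mu e^{-\alpha T_U}$. Hence
\begin{equation}\label{flux}
\int_Uk^*\dd\mu=\alpha\,\mu(\widetilde R\1_U)=\frac\alpha\kappa\big(1-\alpha\mu(\widetilde R1)\big)\leqslant\frac{\Ca_\alpha(U)}\kappa\,.
\end{equation}

By the resolvent identity, $1-J$ is invertible with positive inverse $H=1+\kappa K$. Fix $0<s<1/(1+\kappa\|K\|)$. A Neumann series provides $f,g\geqslant1$ in $L^2(U,\mu)$ with
\[f=1+sHg\,,\qquad g=1+sH^*f\,.\]
Then $sg\leqslant f-Jf$ and $sf\leqslant g-J^*g$, so that
\[s\leqslant\frac{2fg-g\,Jf-f\,J^*g}{f^2+g^2}\,.\]
Write $f=\ell\sin\omega$ and $g=\ell\cos\omega$, with $\ell>0$ and $\omega\in(0,\pi/2)$. The measure $\mathsf q(\dd x,\dd y)=\mu(\dd x)J(x,\dd y)$ on $U^2$ has marginals $(1-k)\mu$ and $(1-k^*)\mu$. Integrating over $U$,
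\begin{align}
s\,\mu(U)&\leqslant\int_U\sin2\omega\,\dd\mu-\int g(x)f(y)\left(\frac1{\ell(x)^2}+\frac1{\ell(y)^2}\right)\mathsf q(\dd x,\dd y)\notag\\
&\leqslant\int_U\sin2\omega\,\dd\mu-\int2\cos\omega(x)\sin\omega(y)\,\mathsf q(\dd x,\dd y)\,.\label{angle}
\end{align}
For $a,b\in[0,\pi/2]$ we have
\[2\cos a\sin b\geqslant\big(\tfrac12\sin2a-a\big)+\big(\tfrac12\sin2b+b\big)\,.\]
Indeed, the difference of the two sides vanishes at $b=a$, and its derivative in $b$ is $2\cos b\,(\cos a-\cos b)$, which has the sign of $b-a$. Inserting this in \eqref{angle} and using the marginals of $\mathsf q$,
\[s\,\mu(U)\leqslant\int_U\Big[k\big(\tfrac12\sin2\omega-\omega\big)+k^*\big(\tfrac12\sin2\omega+\omega\big)\Big]\dd\mu\leqslant\frac\pi2\int_Uk^*\dd\mu\,.\]
With \eqref{flux}, this gives $\Ca_\alpha(U)\geqslant\frac2\pi\kappa\mu(U)/(1+\kappa\|K\|)$. Let $\kappa\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:sharp}]
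The upper bounds come from the first example of Section~\ref{S:ex}, and $c(m)\geqslant1/(2-m)$ follows from Theorem~\ref{T:hit}. For the remaining bound we may assume $m<1/9$. Take $M_t=\1_{\{T_U\geqslant t\}}$ and write the spectral radius of $G$ as $1/(1+\vartheta)$. By \eqref{series}, $\theta_U\geqslant\vartheta$, so we may also assume $\vartheta\leqslant1/9$.

The spectral radius of a positive operator belongs to its spectrum. Hence the norm of the positive operator $(z-G^*)^{-1}$ diverges as $z\downarrow1/(1+\vartheta)$. This provides unit vectors $h_j\geqslant0$ with $G^*h_j-h_j/(1+\vartheta)\to0$. By $G\leqslant R$ and \eqref{poinc}, $\liminf_j(\mu h_j)^2\geqslant(1-\vartheta)/(1+\vartheta)$. After renormalising so that $\mu h_j=1$,
\[\limsup_j\|h_j-1\|^2\leqslant\frac{2\vartheta}{1-\vartheta}\leqslant\frac94\,\vartheta\,.\]

Let $\alpha=\sqrt{m/2}$, $\psi(x)=\E_xe^{-\alpha T_U}$ and $\beta=\Ca_\alpha(U)=\alpha\,\mu\psi$. By \eqref{series}, $\psi=1-\alpha\sum_{n\geqslant1}(1-\alpha)^{n-1}G^n1$, so $\langle h_j,\psi\rangle\to\vartheta/(\alpha+\vartheta)$. The Markov property gives $P_t\psi\leqslant e^{\alpha t}\psi$, hence $\psi-(1-\alpha)R\psi\geqslant0$. Using \eqref{poinc} and $0\leqslant\psi\leqslant1$,
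\[\tfrac12\|\psi-\mu\psi\|^2\leqslant\langle\psi,\psi-(1-\alpha)R\psi\rangle\leqslant\mu\big(\psi-(1-\alpha)R\psi\big)=\beta\,.\]
Since $\mu\psi-\langle h_j,\psi\rangle=\langle1-h_j,\psi-\mu\psi\rangle$, we obtain
\[\beta\leqslant\vartheta+\frac{3\alpha}{\sqrt2}\sqrt{\beta\vartheta}=\vartheta+\frac32\sqrt m\,\sqrt{\beta\vartheta}\,.\]
Whether or not $\vartheta\leqslant\beta$, it follows that $\vartheta\geqslant(1-\frac32\sqrt m)\beta$. Finally, \eqref{norm} gives $\|K\|\leqslant1+m/\alpha=1+\sqrt{2m}$ in Proposition~\ref{P:cap}. Therefore
\[\theta_U\geqslant\frac{2m}\pi\,\frac{1-\frac32\sqrt m}{1+\sqrt{2m}}\geqslant\frac{2m}\pi\big(1-3\sqrt m\big)\,.\qedhere\]
\end{proof}

The Lyapunov function of \cite{M} is $x\mapsto\E_xe^{\theta T_U}$, whose regularity requires extra hypotheses. We avoid them by solving a penalised equation in which the penalty is truncated.

\begin{thm}\label{T:lyap}
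Under Assumption~\ref{A}, let $U$ be a Borel set with $\mu(U)>0$, let $\theta_1=\gamma\mu(U)/(2-\mu(U))$, and let $0<\theta<\theta_1$. There is $W\in D(L)$ with $W\geqslant1$, $\|W-1\|\leqslant10\theta/(\theta_1-\theta)$ and
\[LW\leqslant-\theta W+\frac{80\gamma^2\theta}{(\theta_1-\theta)^2}\,\1_U\qquad\mu\text{-almost everywhere.}\]
\end{thm}

\begin{proof}
Let $m=\mu(U)$ and $\varepsilon=1-(1+\theta)(1-m/2)$, so that $(\theta_1-\theta)/2\leqslant\varepsilon\leqslant1$. Let $N=10\theta/\varepsilon^2$. Define bounded nonnegative functions by $u_0=0$ and
\[w_j=u_j-\1_U\min(u_j,N)\,,\qquad u_{j+1}=\theta+(1+\theta)Rw_j\,.\]
The map $u_j\mapsto u_{j+1}$ preserves order, so the sequence $(u_j)$ is nondecreasing.

We show by induction that $\|u_j\|\leqslant5\theta/\varepsilon$. If this holds, then $\mu(u_j>N)\leqslant\varepsilon/2$, so $w_j$ vanishes on a set of measure at least $m-\varepsilon/2$. Using $w_j\leqslant u_{j+1}$, \eqref{poinc} and $\theta\leqslant1$,
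\[\|w_j\|^2\leqslant\theta\|w_j\|+(1+\theta)\Big(1-\frac m2+\frac\varepsilon4\Big)\|w_j\|^2\leqslant\theta\|w_j\|+\Big(1-\frac\varepsilon2\Big)\|w_j\|^2\,.\]
Hence $\|w_j\|\leqslant2\theta/\varepsilon$, and $\|u_{j+1}\|\leqslant\theta+4\theta/\varepsilon\leqslant5\theta/\varepsilon$.

The sequence therefore converges in $L^2(\mu)$ to a fixed point $u$. The function $W=1+u$ satisfies $W=(1+\theta)R\big(W-\1_U\min(u,N)\big)$. So $W\in D(L)$ and
\[LW=-\theta W+(1+\theta)\1_U\min(u,N)\leqslant-\theta W+2N\1_U\,.\qedhere\]
\end{proof}

\section{A few examples}\label{S:ex}

We start with the chains that give the upper bounds in Theorem~\ref{T:sharp}. Fix $m\in(0,1)$ and $n\geqslant1$. On $\mathbb Z/(n+1)\mathbb Z$, let the process jump from $0$ to $1$ at rate $m/(1-m)$, and from $i$ to $i+1$ at rate $n$ for $1\leqslant i\leqslant n$. The invariant law gives mass $1-m$ to $0$ and mass $m/n$ to each point of $U=\{1,\dots,n\}$. Clearly $\theta_U=m/(1-m)$.

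The discrete Laplacian on $n$ points, with one free end and one Dirichlet end, has smallest eigenvalue $4\sin^2\frac\pi{4n+2}$. Since $f(n+1)=f(0)$, we get, with $\gamma_n=2n\sin\frac\pi{4n+2}$,
\[\|Lf\|^2\geqslant mn\sum_{i=1}^n\big(f(i+1)-f(i)\big)^2\geqslant\gamma_n^2\,\frac mn\sum_{i=1}^n\big(f(i)-f(0)\big)^2\geqslant\gamma_n^2\,\|f-\mu f\|^2\,.\]
As $\gamma_n\to\pi/2$, this proves $c(m)\leqslant2/(\pi(1-m))$. The worst small sets are thus crossed in an almost deterministic time. The constant of Proposition~\ref{P:cap} is optimal too, since a larger one would raise the limit of $c(m)$ at $0$.

For $n=1$ the chain is reversible, with exact gap $\gamma=1/(1-m)$. Then $\theta_U=\gamma m$, which gives $c(m)\leqslant1$. In this case $\Pb_\mu(T_U\geqslant t)=(1-m)e^{-\theta_Ut}$ for $t>0$, and $\delta=2m/(1+m)$. So for $\nu=\mu$ the order $\delta$ of the error in Theorem~\ref{T:exp} cannot be improved.

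\bigskip

Next, consider the kinetic Langevin process $(x_t,v_t)$ on $\R^d\times\R^d$, with generator
\[L=v\cdot\nabla_x-(\nabla\Phi(x)+v)\cdot\nabla_v+\Delta_v\]
and invariant law proportional to $e^{-\Phi(x)-|v|^2/2}$. We take $\Phi$ smooth and satisfying the conditions of \cite{DMS} recalled in \cite[Section~3]{M}, so that Assumption~\ref{A} holds. The drift is unbounded, which excludes this process from the Lyapunov result of \cite{M}. Theorem~\ref{T:lyap} applies to it.

Theorem~\ref{T:dev} covers every $V\in L^2(\mu)$ such that $V\leqslant C(1+|v|^2)$. Indeed, Gaussian integration by parts gives $\mu(|v|^2u^2)\leqslant2d\|u\|^2-4\langle u,Lu\rangle$ on the core $\mathcal C_c^\infty$ (see \cite{HN}), and hence on $D(L)$. If $\phi$ is bounded with $\phi^2\leqslant V_+$, and $u=R_\gamma(\phi g)$, this yields
\[\|\phi u\|^2\leqslant C'\langle u,(\gamma-L)u\rangle=C'\langle\phi u,g\rangle\,.\]
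By monotone convergence, $b(V)\leqslant C'$.

Finally, let $U_\varepsilon=\{(x,v):|x|\leqslant\varepsilon\}$ for $0<\varepsilon\leqslant1$. Its measure is of order $\varepsilon^d$. We claim that its capacity is of order $\varepsilon^{d-1}$, with constants independent of $\varepsilon$. A path that hits $U_\varepsilon$ either starts in $U_{2\varepsilon}$ or travels a distance $\varepsilon$ inside it, so
\[\1_{\{T_{U_\varepsilon}\leqslant t\}}\leqslant\1_{\{|x_0|\leqslant2\varepsilon\}}+\frac1\varepsilon\int_0^t\1_{\{|x_s|\leqslant2\varepsilon\}}|v_s|\,\dd s\,.\]
Taking expectations gives the upper bound.

For the lower bound, fix a unit vector $\mathbf e$. Choose $t_0>0$ so small that, from any point with $|x|\leqslant1$ and $|v-3\mathbf e|\leqslant1$, the process keeps $v\cdot\mathbf e\geqslant1$ on $[0,t_0]$ with probability at least $1/2$. Let $I$ be the set of times $s\in[0,t_0]$ such that $|x_s|\leqslant\varepsilon$ and $v\cdot\mathbf e\geqslant1$ throughout $[s,s+t_0]$. The diameter of $I$ is at most $2\varepsilon$. By stationarity, its expected length is at least $c\varepsilon^d$ for some $c>0$. Hence $\Pb_\mu(T_{U_\varepsilon}\leqslant t_0)\geqslant c\varepsilon^{d-1}/2$, which proves the claim.

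For $d\geqslant2$ and small $\varepsilon$, Theorem~\ref{T:exp} now shows that $\theta_{U_\varepsilon}$ is of order $\varepsilon^{d-1}$, whereas the bound of \cite{M} is of order $\varepsilon^d$. It also shows that, uniformly in $t\geqslant0$,
\[\Pb_\mu(T_{U_\varepsilon}\geqslant t)=\big(1+O(\varepsilon^{d-1})\big)\,e^{-\theta_{U_\varepsilon}t}\,.\]
For $d=1$, letting $\varepsilon\to0$ in the lower bound shows that the null set $\{x=0\}$ has positive capacity, so Theorem~\ref{T:hit} gives exponential moments for its hitting time.

\begin{thebibliography}{99}

\bibitem{A} D.~Aldous. Markov chains with almost exponential hitting times. \emph{Stochastic Process. Appl.} 13, 1982.

\bibitem{AB} D.~Aldous and M.~Brown. Inequalities for rare events in time-reversible Markov chains~I. In \emph{Stochastic Inequalities}, IMS Lecture Notes Monogr. Ser. 22, 1992.

\bibitem{BPP} I.~Benjamini, R.~Pemantle and Y.~Peres. Martin capacity for Markov chains. \emph{Ann. Probab.} 23, 1995.

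\bibitem{BR} J.~Birrell and L.~Rey-Bellet. Concentration inequalities and performance guarantees for hypocoercive MCMC samplers. arXiv:1907.11973.

\bibitem{CG} P.~Cattiaux and A.~Guillin. Deviation bounds for additive functionals of Markov processes. \emph{ESAIM Probab. Stat.} 12, 2008.

\bibitem{CGZ} P.~Cattiaux, A.~Guillin and P.-A.~Zitt. Poincar\'e inequalities and hitting times. \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.} 49, 2013.

\bibitem{C} S.~Chatterjee. Spectral gap of nonreversible Markov chains. arXiv:2310.10876.

\bibitem{DMS} J.~Dolbeault, C.~Mouhot and C.~Schmeiser. Hypocoercivity for linear kinetic equations conserving mass. \emph{Trans. Amer. Math. Soc.} 367, 2015.

\bibitem{EL} A.~Eberle and F.~L\"orler. Relaxation times of non-reversible Markov processes. arXiv:2607.10801.

\bibitem{HN} B.~Helffer and F.~Nier. \emph{Hypoelliptic Estimates and Spectral Theory for Fokker--Planck Operators and Witten Laplacians}. Lecture Notes in Math. 1862, Springer, 2005.

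\bibitem{H} J.~Hermon. Relaxation times are stationary hitting times of large sets. arXiv:2304.05878.

\bibitem{HL} D.~Huang and X.~Li. Bernstein-type inequalities for Markov chains and Markov processes: a simple and robust proof. arXiv:2408.04930.

\bibitem{Ke} G.~Keller. Rare events, exponential hitting times and extremal indices via spectral perturbation. \emph{Dyn. Syst.} 27, 2012.

\bibitem{KM} I.~Kontoyiannis and S.~P.~Meyn. Geometric ergodicity and the spectral gap of non-reversible Markov chains. \emph{Probab. Theory Related Fields} 154, 2012.

\bibitem{K} A.~M.~Kulik. Poincar\'e inequality and exponential integrability of the hitting times of a Markov process. \emph{Theory Stoch. Process.} 17(2), 2011.

\bibitem{M} P.~Monmarch\'e. Hypocoercivit\'e $L^2$, in\'egalit\'e de concentration, temps d'atteinte et fonctions de Lyapunov. arXiv:1911.01748.

\bibitem{P} C.~Pearcy. An elementary proof of the power inequality for the numerical radius. \emph{Michigan Math. J.} 13, 1966.

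\bibitem{Wu} L.~Wu. A deviation inequality for non-reversible Markov processes. \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.} 36, 2000.

\bibitem{Z} J.-X.~Zhu. Bernstein-type inequalities for Markov processes via resolvent estimates. arXiv:2611.21444.

\end{thebibliography}
\end{document}
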